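# PhaseFL: A Client-Memory Threshold for Federated Training of Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When no client can hold the global model, federated methods send compressed copies, and their guarantees acquire an error floor governed by the compression residual. We show that this residual can be paid for in memory instead of accuracy.

Consider a network of width $N$ with analytic nonlinearities, bounded activations and bounded interlayer Jacobians. Transformers satisfying these bounds are included. Let $\delta$ be the Frobenius distance from its weights to a model that a client can hold. **PhaseFL** adds $\widetilde O(N(1+\delta^2))$ random complex entries to that model. Backpropagation then gives a bounded estimate of the dense gradient with bias $\varepsilon$. The hidden factor is polylogarithmic in $N/\varepsilon$ and polynomial in the depth, context length and regularity bounds. For smooth objectives whose iterates satisfy these bounds, training needs no coverage assumption and has no residual term in its rate.

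Conversely, suppose that each client holds one example, downloads $B\ge N$ bits and sends a locally private report. Once $B$ is a large constant factor below $N\delta^2$, every protocol needs $\exp(\Omega(\sqrt{N\delta^2/B}))$ clients on some task for a one-hidden-layer tanh network. A constant number of PhaseFL clients solve that task. In this setting, $N\delta^2$ is therefore the worst-case memory threshold up to logarithmic factors.

## 1 Introduction

Federated Learning (FL) trains a shared model on data that stays with its owners (McMahan et al., 2017). The model may be too large for every owner's hardware. SpaRFL (Anonymous, 2027) calls this the *no-client-fits* regime. Its server keeps dense weights and gives each client a sparse+low-rank projection of them.

The convergence theorem for SpaRFL leaves two gaps. It assumes that the clients' trainable directions collectively cover the dense gradient. It also reaches only a neighborhood of stationarity, whose size includes the squared projection residual $\delta^2$. Random trainable coordinates close the first gap. The second is harder, because each client differentiates the wrong network. Unbiased weights do not give unbiased gradients once nonlinearities intervene.

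One might hope that a powerful server and many clients can compensate for any shortage of client memory. This leads to the question: *How much memory must each client have for the federation to do what dense clients can?*

For analytic networks we identify the scale $N\delta^2$. Somewhat above it, one sparse correction makes the client's gradient almost unbiased. Somewhat below it, polynomially many private clients can be insufficient, whatever the server does. A dense layer has $N^2$ entries, so the memory fraction at the threshold is about $\delta^2/N$.

**Contributions.** Our upper bounds require the regularity conditions of Assumption 1.

1. We construct a data-independent projection with $\widetilde O(N(1+\delta^2))$ additional entries whose gradient is bounded and has bias $\varepsilon$. Its cost is polynomial in depth and polylogarithmic in $1/\varepsilon$ (Theorem 1).
2. For smooth objectives and one local step per round, we obtain the usual nonconvex SGD rate without a residual term. If clients can regenerate the initialization from a seed, no compressibility assumption is needed (Theorem 2).
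3. We prove lower bounds for all adaptive, locally private protocols in which a client has one example and receives one message. For an $n$-token network, a constant-factor shortage of memory costs $e^{\Omega(n)}$ clients (Theorem 3).
4. We show that averaging gradients at real-valued projections requires $\Omega(\min\{N^2,N\delta^2/\varepsilon\})$ bits in the worst case (Proposition 4).

## 2 Related Work

**Heterogeneous Federated Learning.** Clients may train narrower networks (Diao et al., 2021), truncated SVDs (Zhu et al., 2026) or sparse+low-rank projections (Anonymous, 2027). Shulgin & Richtárik (2023) exhibit a persistent bias of subnetwork training on quadratics. The bounds of Deng et al. (2025) for random and rolling masks also retain a residual for the dense objective. Random-subspace methods (He et al., 2026; Yang et al., 2026) reduce the training state but still evaluate the dense weights. We use their device of random trainable directions.

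**Randomized Compression.** The closest result is due to Daniely & Granot (2019). They describe constant-depth sigmoid and softplus networks with $\widetilde O(N\delta^2)$ bits and deduce near-optimal sample complexity. The scale $N\delta^2$ thus appears already in their work. Their unbiased output estimator replaces each activation by a Taylor series in independent sketches. Theorem 1 uses one copy of the original architecture, controls gradients, allows attention and shared weights, and is polynomial in depth.

Sampling entries by squared magnitude comes from Achlioptas & McSherry (2007). Measuring stability by interlayer Jacobians follows Arora et al. (2018). Complex perturbations have been used to cancel measurement-error bias (Novick & Stefanski, 2002) and to compute gradients (Laborieux & Zenke, 2022). Our scalar mask is an application of the classical Poisson formula. The main work is to show that it remains valid in a wide network with nearby complex singularities.

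**Lower Bounds for Private Learning.** We use the information-contraction method of Duchi et al. (2013). Theorem 3(a) combines moment matching (Diakonikolas et al., 2017; Dagan & Feldman, 2020) with a sampling step in the spirit of bounded-storage extractors (Vadhan, 2004). Theorem 3(b) adapts the hypercontractive argument for XOR random access codes (Ben-Aroya et al., 2008). Dagan & Feldman restrict interaction, whereas our server is fully adaptive and only its messages are limited.

## 3 PhaseFL

### 3.1 Problem Formulation

The server holds real $N\times N$ matrices $W=(W^1,\dots,W^L)$, with $d=LN^2$ entries in total. Smaller matrices are padded with zeros. Given client weights $q_i$ summing to one, it minimizes
$$\Phi(W)=\sum_i q_i\,\mathbb E_{\xi\sim\mathcal D_i}\,\ell(W;\xi).$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm over all layers.

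**Networks.** As in tensor programs (Yang, 2019), a network computes vectors $x_1,\dots,x_m\in\mathbb R^N$, where $m\ge L$. Each step has one of two forms.

- A *matrix step* sets $x_i=Ax_j$ for some $j<i$. Here $A$ is a weight matrix or a fixed real matrix. Weight matrices may be reused.
- A *coordinate step* sets $x_{i,w}=\phi_{i,w}(x_{1,w},\dots,x_{i-1,w})$ for each $w\in[N]$. Inputs are constant coordinate steps.

The loss is $\ell=a^\top x_m$ with $\|a\|\le1$. The vector $a$, the fixed matrices and the functions $\phi_{i,w}$ may depend on the example. Stacking the steps gives a triangular system $x=F(x,W)$ with solution $x(W)$. Let $J(W)$ be $\partial_xF$ at this solution.

**Assumption 1 (Regularity).** *There are $\kappa,\Lambda\ge1$ such that, at the dense weights $W$ and for every example:*

1. *Each $\phi_{i,w}$ is holomorphic on the polydisc of radius $1/\Lambda$ about its argument, and its second partial derivatives are bounded there by $\Lambda$.*
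2. *Each vector multiplied by a weight matrix has entries bounded by $\Lambda$.*
3. $\|(I-J(W))^{-1}\|\le\kappa$.

The blocks of $(I-J)^{-1}$ are the interlayer Jacobians $\partial x_i/\partial x_j$. One may therefore take $\kappa$ to be $m$ times their largest norm. Every neuron may have an activation of order one, as in standard scaling.

A Transformer with context length $n$ has this form with $m=O(\text{depth}\cdot n^2)$. RMSNorm statistics and attention logits are coordinatewise products followed by fixed averaging matrices. Normalization, softmax mixing, residual sums, SiLU and GELU are coordinate steps. The constants $\kappa,\Lambda$ are independent of $N$ when activations and spectral norms are bounded and normalization denominators stay away from zero.

### 3.2 The Algorithm

Let $\tilde W$ be a real *reference model* that the client can evaluate. It may be a SpaRFL projection, an initialization regenerated from a seed, or zero. Write $S=W-\tilde W$ and suppose $\|S\|_F\le\delta$. For $0<\varepsilon\le1/2$, define
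$$\alpha=\frac1{2\kappa\Lambda m^2},\qquad K=4\kappa\Lambda\sqrt m,\qquad G=K\sqrt N,$$
$$\lambda=\ln\frac{2m\kappa\Lambda N}{\varepsilon},\qquad R=\frac{\alpha}{100K\lambda},\qquad k=\left\lceil2N\Big(m+\frac{5\delta^2}{R^2}\Big)+12\lambda\right\rceil.$$
The algorithm is intended for $k\le d$, since otherwise the dense model fits.

> **Algorithm 1: PhaseFL**
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Sample $b$ clients independently with probabilities $q_i$.
> 2. Send each client an independent projection $Z=\tilde W+\hat S$ of $W_t$ and an independent uniform set $P$ of $k$ coordinates.
> 3. Each client averages $\hat g(Z;\xi)$ over a fresh minibatch and returns the coordinates in $P$.
> 4. Let $g_t$ be $d/k$ times the average of the zero-padded replies. Set $W_{t+1}=W_t-\eta g_t$.

**Scalar Mask.** For real $s$ and a radius $\rho>|s|>0$, put $t=|s|/\rho$ and $p_0=(1-t)/(1+t)$. The variable $\zeta(s,\rho)$ is zero with probability $p_0$. Its remaining mass lies at $\operatorname{sign}(s)\rho e^{i\theta}$, with density
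$$\frac1{2\pi}\left(\frac{1-t^2}{1-2t\cos\theta+t^2}-p_0\right)\ge0.$$
If $f$ is holomorphic near the disc $|z|\le\rho$, the Poisson and mean value formulas give
$$\mathbb Ef(\zeta)=p_0f(0)+f(s)-p_0f(0)=f(s).\tag{1}$$
In particular $\mathbb E\zeta=s$, and
$$\Pr(\zeta\ne0)\le2|s|/\rho,\qquad|\zeta-s|\le2\rho,\qquad\mathbb E|\zeta-s|^2\le2\rho|s|.\tag{2}$$

**Projection Operator.** For each nonzero residual entry $S_e$, set
$$\rho_e=\min\left\{R,\frac{R^2}{2N|S_e|}\right\}.$$
If $|S_e|\ge\rho_e$, keep $\hat S_e=S_e$. Otherwise draw $\hat S_e=\zeta(S_e,\rho_e)$, independently across entries. Zero entries stay zero. No calibration data is used.

**Client Computation.** The client runs the forward and backward passes in complex arithmetic, using the holomorphic extensions of the nonlinearities. It sets $\hat g=\operatorname{Re}\nabla\ell(Z;\xi)$. We set $\hat g=0$ instead if $\hat S$ has more than $k$ nonzero entries, the computation is undefined, or $\|\nabla\ell(Z;\xi)\|_F>G$.

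A per-example gradient is a sum of at most $m$ outer products. Its norm and selected entries can be computed without forming it. Beyond the reference model and the fixed architecture, the client stores $O(k)$ numbers.

## 4 Main Results

**Dense Gradients from One Sparse Correction.**

**Theorem 1.** *Suppose that $W$ satisfies Assumption 1 and $\|W-\tilde W\|_F\le\delta$. Then*
$$k=O\big(m^5\kappa^4\Lambda^4\,N(1+\delta^2)\,\lambda^2\big),$$
*and the following hold for each example $\xi$.*

*(a) With probability at least $1-\varepsilon/2$, the correction $\hat S$ has at most $k$ nonzero entries and $\|x(Z)-x(W)\|_\infty\le\alpha/2$.*

*(b) Always $\|\hat g\|_F\le G$, and $\|\mathbb E\hat g-\nabla\ell(W;\xi)\|_F\le\varepsilon G$.*

*Each stored entry may be encoded in $O(\lambda+\log(1+\delta))$ bits, at the cost of doubling the two error bounds.*

For comparison, Assumption 1 bounds the dense gradient by $G/4$.

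Identity (1) does not prove the theorem by itself. A complex weight perturbation of spectral norm $O(N^{-1/2})$ can move a neuron onto a pole of tanh, and our perturbations can be far larger. The proof in Appendix A replaces the entries one at a time, in random order. Each activation is then a martingale until some activation strays. The random order keeps the variance of these martingales logarithmic in the width.

**Convergence.** Let $\tau$ be the first round in which some client's reference model is farther than $\delta$ from $W_t$. We stop the algorithm at that round.

**Theorem 2.** *Suppose that $\Phi$ is $H$-smooth, that $\Phi(W_0)-\inf\Phi\le\Delta$, and that Assumption 1 holds at all iterates before $\tau$. Put*
$$V=\Big(1+\frac d{kb}\Big)G^2.$$
*For $\gamma>0$, take $\varepsilon=\min\{1/2,\gamma/G\}$, $T\ge H\Delta V/\gamma^4$ and $\eta=\Delta/(\gamma^2T)$. Then*
$$\frac1T\,\mathbb E\sum_{t<\tau\wedge T}\|\nabla\Phi(W_t)\|_F^2\le4\gamma^2.$$
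*If every reference model equals $W_0$, then also*
$$\Pr(\tau\le T)\le\frac{15\Delta^2/\gamma^2+3\Delta/H}{\delta^2}.$$

If the residuals stay below $\delta$, the algorithm never stops early, and memory depends only polylogarithmically on the target $\gamma$. The factor $d/(kb)$ is the usual cost of sparse replies. With $b\ge d/k$ clients per round, we have $V\le2G^2$.

In pretraining, clients can regenerate $W_0$ row by row from a seed. The second bound then shows that $\widetilde O(N(1+\Delta^2/\gamma^2+\Delta/H))$ memory suffices to complete the run with probability $0.9$. The dense weights may have full rank and a flat spectrum throughout.

**More Clients Cannot Replace Memory.** A *$B$-bit private protocol* contacts clients one at a time. Each client holds one independent example, receives a $B$-bit message and sends one report. The report is $1$-locally private: changing the example changes the probability of any event by a factor of at most $e$.

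The client program is fixed before $W$ is chosen, and seeds count toward $B$. The server knows $W$, chooses messages adaptively and may output any classifier. Computation and report length are unrestricted. Some restriction on reports is necessary, since a client could otherwise upload its example.

A *task pair* for a network with score $f_W$ consists of two distributions. Under $\mathcal D_+$, the label $y\in\{\pm1\}$ satisfies $yf_W\ge1$ with probability at least $0.99$. The distribution $\mathcal D_-$ has the labels reversed. Learning amounts to fitting the sign of the output head. A protocol *succeeds* if its expected error is below $0.45$ on both tasks.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all integers $1\le s\le N$ and every $B$-bit private client program.*

*(a) Suppose $sN\ge C(B+N)$. For the network*
$$f_W(x,x')=s^{-1/2}\langle x',\tanh(Wx)\rangle,\qquad x\in\{\pm1\}^N,\quad x'\in\{\pm1\}^s,$$
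*there are weights with $\|W\|_F^2\le2s$ and a task pair on which success requires*
$$\exp\Big(c\sqrt{sN/(B+N)}\Big)$$
*clients. Assumption 1 holds with $m,\kappa,\Lambda\le C$.*

*(b) Suppose that $N$ is a power of two and $1\le n\le B\le sN$. There are an $n$-token network, weights with $\|W\|_F^2=s$, and a task pair on which success requires*
$$\frac1{800}\left(\frac{sN}{4(B+1)}\right)^{n}$$
*clients. Assumption 1 holds with $m,\kappa\le Cn$ and $\Lambda\le C$. The weights have an exact description of $sN$ bits.*

Theorem 1 with $\tilde W=0$ solves these tasks using $\widetilde O(sN)$ bits and a constant number of clients. Each client reports the sign of $y\operatorname{Re}f_Z$ by randomized response, and the server takes a majority vote.

In contrast, part (a) requires superpolynomially many clients when $N\le B\le sN/\log^3N$. This locates the threshold up to logarithmic factors. In part (b), clients who receive a tenth of the model's bits are needed in numbers that grow roughly as $2.5^n$.

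**Real-Valued Projections.** The dependence on $\varepsilon$ in Theorem 1 cannot be obtained by averaging ordinary gradients at real projections.

**Proposition 4.** *Let $N$ be a power of two, $\delta\ge1$ and $0<\varepsilon\le1/5$. There is a family of networks with $\|W\|_F\le\delta$ and absolute constants $m,\kappa,\Lambda$ for which the following holds. Suppose each $W$ is mapped to a random member $Z$ of a fixed set of $2^B$ real matrices, independently of the example. If*
$$\|\mathbb E\nabla\ell(Z;\xi)-\nabla\ell(W;\xi)\|_F\le\varepsilon\sqrt N$$
*for every $W$ in the family and every $\xi$, then $B+1\ge N\min\{N,\lfloor\delta^2/\varepsilon\rfloor\}/96$.*

At $\delta=1$ and $\varepsilon=1/N$, real projections need $\Omega(N^2)$ bits, whereas PhaseFL needs $O(N\log^3N)$.

**Limitations and Future Work.** The polynomial factor in Theorem 1 is large, so the proved savings are asymptotic in the width. We report no experiments. The upper bound excludes ReLU and deteriorates with activation outliers. Theorem 2 assumes regularity along the iterates and does not cover the multi-step local Adam used by SpaRFL. Regenerating a dense initialization saves memory but not arithmetic. The lower bounds use worst-case tasks. They do not cover clients that combine many examples or stream more than $B$ bits through their memory.

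## 5 Conclusion

For regular analytic networks, a projection residual $\delta$ need not limit accuracy. Its effect on the expected gradient can be made negligible with $\widetilde O(N(1+\delta^2))$ additional client memory. For locally private clients with one example and one download, this amount is necessary in the worst case, up to logarithmic factors at fixed regularity, unless the federation is superpolynomially large.

## A Analysis of the Projection

Fix an example. For complex weights $Z$, define
$$\operatorname{dev}(Z)=\max\Big\{\max_l\|Z^l-W^l\|,\ \|x(Z)-x(W)\|_\infty\Big\}.$$
Set $\operatorname{dev}(Z)=\infty$ if the computation leaves the polydiscs of Assumption 1. The set $U=\{\operatorname{dev}<\alpha\}$ is open, and $x$ and $\nabla\ell$ are holomorphic on it. Let $E_e$ be the matrix unit at entry $e=(l,u,v)$, that is, at row $u$ and column $v$ of layer $l$.

### A.1 Deterministic stability

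**Lemma A.1.** *On $U$ we have $\|(I-J(Z))^{-1}\|\le2\kappa$. The derivative of $x$ in a direction $Y$ has norm at most $G\|Y\|_F$, and at most $K$ if $Y=E_e$. In particular, $\|\nabla\ell\|_F\le G$ on $U$.*

*Proof.* Consider an $N\times N$ block of $J(Z)-J(W)$. For a matrix step, its norm is at most $\alpha$. For a coordinate step, it is diagonal with entries at most $m\Lambda\alpha$. Hence
$$\|J(Z)-J(W)\|\le m^2\Lambda\alpha=\frac1{2\kappa},$$
and a Neumann series gives the first claim.

The derivative of $x$ is $(I-J(Z))^{-1}h$. The vector $h$ has block $Y^lx_j(Z)$ at each step that multiplies $x_j$ by the $l$-th weight matrix, and is zero elsewhere. These inputs satisfy $\|x_j(Z)\|_\infty\le2\Lambda$. Thus $\|h\|\le2\Lambda\sqrt{mN}\|Y\|_F$ in general, and $\|h\|\le2\Lambda\sqrt m$ for a matrix unit. ∎

Put $t_0=\alpha/(4K)$. If $\operatorname{dev}(Z)\le\alpha/2$ and $|t|\le t_0$, then
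$$Z+tE_e\in U,\qquad\|x(Z+tE_e)-x(Z)\|\le K|t|.\tag{3}$$
Indeed, Lemma A.1 keeps $\operatorname{dev}\le3\alpha/4$ along the segment for as long as it stays in $U$. By continuity, the segment cannot leave $U$. The same argument shows that $U$ contains the Frobenius ball of radius $\alpha/(4G)$ about $Z$.

The next lemma bounds the combined influence of all rows with no factor of $N$.

**Lemma A.2 (Row influences).** *Let $\operatorname{dev}(Z)\le\alpha/2$, and let $f$ be a scalar coordinate of $x$. Define*
$$c_{lu}=\sup_{v,\ 0<|t|\le t_0}\frac{|f(Z+tE_{(l,u,v)})-f(Z)|}{|t|}.$$
*Then $\sum_{l,u}c_{lu}^2\le4K^2$.*

*Proof.* Choose $v$ and $t$ separately for each pair $(l,u)$, and let $x^{lu}$ be the resulting solution. Let $D$ be the matrix with columns $d^{lu}=(x^{lu}-x(Z))/t$. Each column has norm at most $K$, by (3). Subtracting the defining equations of the two solutions gives
$$(I-J(Z))D=P+Q.$$

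The matrix $P$ records the direct effect of changing a weight. Its column $(l,u)$ has entry $x^{lu}_{j,v}$ at position $(i,u)$ whenever step $i$ multiplies $x_j$ by the $l$-th weight matrix. Its columns have disjoint supports, so $\|P\|\le2\Lambda\sqrt m$.

The matrix $Q$ records the Taylor remainders of the coordinate steps. By Assumption 1 and Cauchy–Schwarz,
$$|Q_{(i,w),(l,u)}|\le\frac{\Lambda mt_0}{2}\sum_j|d^{lu}_{j,w}|^2.$$
Its absolute column sums are at most $\Lambda m^2t_0K^2/2$. Every row of $D$ has norm at most $\|D\|$, so the absolute row sums of $Q$ are at most $\Lambda m^2t_0\|D\|^2/2$. The spectral norm is at most the geometric mean of these two bounds:
$$\|Q\|\le\frac{\Lambda m^2t_0K}{2}\|D\|=\frac{\|D\|}{16\kappa}.$$
Lemma A.1 now gives $\|D\|\le K+\|D\|/8$, and hence $\|D\|\le2K$. Apply this to the row indexed by $f$, and take the supremum over each column's choice. ∎

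### A.2 Proof of Theorem 1

We use two tail bounds with the common expression
$$\beta(h,\sigma^2,r)=\exp\left(-\frac{h^2}{2\sigma^2+2rh/3}\right).$$

- Consider a real martingale with increments bounded by $r$ and predictable quadratic variation at most $\sigma^2$. The probability that it ever moves by $h$ from its start is at most $2\beta$ (Freedman, 1975).
- Consider independent centered complex $N\times N$ matrices $X_i$ of norm at most $r$. If $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $\sigma^2$, then $\Pr(\|\sum X_i\|\ge h)\le2N\beta$ (Tropp, 2012).

**Size.** By (2), each entry of $\hat S$ is nonzero with probability at most $2|S_e|/R+4NS_e^2/R^2$. This also holds for entries kept exactly. Since $\sum_e|S_e|\le\sqrt mN\delta$, the expected count is at most
$$\frac{2\sqrt mN\delta}R+\frac{4N\delta^2}{R^2}\le N\Big(m+\frac{5\delta^2}{R^2}\Big)\le\frac k2.$$
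Chernoff's bound gives an overflow probability of at most $e^{-k/6}\le e^{-2\lambda}\le\varepsilon/4$. The stated order of $k$ follows from $(K/\alpha)^2=64m^5\kappa^4\Lambda^4$.

**Random order.** List the $M\le mN^2$ randomized entries in an independent uniform order $e_1,\dots,e_M$. Define
$$Z_j=W+\sum_{i\le j}(\hat S_{e_i}-S_{e_i})E_{e_i},$$
so that $Z_0=W$ and $Z_M=Z$. At time $j$ we reveal only the first $j$ indices and their values. By (2),
$$|\hat S_e-S_e|\le2R\le t_0,\qquad\mathbb E|\hat S_e-S_e|^2\le R^2/N.\tag{4}$$

Let $\theta$ be the first $j$ with $\operatorname{dev}(Z_j)>\alpha/2$, or infinity if there is none. For $j<\theta$ and any unused entry $e$, (3) shows that $U$ contains the whole disc
$$\{Z_j+(z-S_e)E_e:|z|\le\rho_e\}.$$
Thus $Z_{j\wedge\theta}\in U$ for every $j$. By (1), $f(Z_{j\wedge\theta})$ is a martingale for every function $f$ holomorphic on $U$.

**Activations.** Let $f$ be a coordinate of $x$. Its increments are at most $2KR$, by (3). The next index is uniform among the $M-j$ unused entries. Lemma A.2 and (4) therefore bound the conditional second moment of the next increment by
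$$\frac1{M-j}\sum_{l,u}\sum_{v}c_{lu}^2\frac{R^2}N\le\frac{4K^2R^2}{M-j}.$$
Summing over $j$, the predictable quadratic variation is at most
$$4K^2R^2\big(1+\ln(mN^2)\big)\le12K^2R^2\lambda.$$
Apply Freedman's inequality to the real and imaginary parts with $h=\alpha/4$. Since $KR=\alpha/(100\lambda)$, the stopped coordinate moves by more than $\alpha/2$ with probability at most $4e^{-5\lambda}$.

**Weights.** Condition on the order. Each $Z_j^l-W^l$ is then a sum of independent centered matrices of norm at most $2R$. By (4), both variance matrices are diagonal with entries at most $R^2$. Hence
$$\Pr(\|Z_j^l-W^l\|>\alpha/2)\le2Ne^{-5\lambda}.$$
A union bound over coordinates, layers and times gives
$$\Pr(\theta<\infty)\le(4mN+2m^2N^3)e^{-5\lambda}\le e^{-2\lambda}\le\varepsilon/4.$$
Together with the size bound, this proves (a).

**Bias.** The martingale property applied to the gradient gives
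$$\mathbb E\nabla\ell(Z_{M\wedge\theta})=\nabla\ell(W).$$
Both $\hat g$ and $\operatorname{Re}\nabla\ell(Z_{M\wedge\theta})$ have norm at most $G$. They agree unless $\theta<\infty$ or the budget overflows. These events have total probability at most $\varepsilon/2$, which proves (b).

**Rounding.** Outside these events, $U$ contains the Frobenius ball of radius $\alpha/(4G)$ about $Z$. Round the nonzero entries of $\hat S$ with total Frobenius error at most $\varepsilon\alpha/(8G)$. The rounded point lies in $U$. By the Schwarz lemma, its gradient differs by at most $\varepsilon G$. Entries have modulus at most $\max\{1,\delta\}$, so a value and its index take $O(\lambda+\log(1+\delta))$ bits. ∎

## B Convergence Analysis

*Proof of Theorem 2.* Condition on the past at a round $t<\tau$. Theorem 1 and the uniform choice of $P$ give
$$\mathbb Eg_t=\nabla\Phi(W_t)+e_t,\qquad\|e_t\|_F\le\gamma.$$
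Each rescaled reply has second moment at most $(d/k)G^2$ and mean of norm at most $G$. The replies are independent, so $\mathbb E\|g_t\|_F^2\le V$. Smoothness yields
$$\mathbb E\Phi(W_{t+1})\le\Phi(W_t)-\frac\eta2\|\nabla\Phi(W_t)\|_F^2+\frac{\eta\gamma^2}2+\frac{H\eta^2V}2.$$
Our choices give $\eta T=\Delta/\gamma^2$ and $\eta^2TV\le\Delta/H$. Summing up to $\tau\wedge T$ gives
$$\frac\eta2\,\mathbb E\sum_{t<\tau\wedge T}\|\nabla\Phi(W_t)\|_F^2\le2\Delta,$$
which is the first claim.

For the second, split the displacement into gradient, bias and martingale parts. Cauchy–Schwarz and the orthogonality of martingale increments give
$$\mathbb E\|W_{\tau\wedge T}-W_0\|_F^2\le12\eta^2T^2\gamma^2+3\eta^2T^2\gamma^2+3\eta^2TV\le\frac{15\Delta^2}{\gamma^2}+\frac{3\Delta}H.$$
On $\{\tau\le T\}$ the displacement exceeds $\delta$. Markov's inequality finishes the proof. ∎

## C Lower Bounds

### C.1 Tools

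We use three published facts.

- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). For uniform signs $v$ and $p\ge2$,
$$\Big\|\sum_Ic_I\prod_{i\in I}v_i\Big\|_{L^p}^2\le\sum_I(p-1)^{|I|}c_I^2.$$
- **Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Let $Y_1,\dots,Y_M$ be jointly Gaussian vectors, each standard, with joint covariance at most $pI$. Then
$$\Pr(Y_i\in A_i\text{ for all }i)\le\prod_i\Pr(Y_i\in A_i)^{1/p}.$$
- **Random matrix norms** (Vershynin, 2018, Theorem 4.4.5). A matrix with at most $N$ rows and columns, filled with independent signs or standard Gaussians, has squared norm at most $C_0N$ with probability at least $1-e^{-3N}$. Here $C_0$ is absolute.

For a fixed message, let $\mathrm{KL}$ denote the divergence between the laws of the report under $\mathcal D_+$ and $\mathcal D_-$.

**Lemma C.1.** *Suppose that the examples $(X,y)$ range over a finite set. For each message there are a probability measure $\pi$ and functions $|g_o|\le1$, independent of the task pair, such that*
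$$\mathrm{KL}\le16\int\big(\mathbb E_{\mathcal D_+}[y\,g_o(X)]\big)^2\,d\pi(o).\tag{5}$$
*If $\mathrm{KL}\le\beta$ for every message, success requires at least $1/(50\beta)$ clients.*

*Proof.* Let $\pi$ be the law of the report on one fixed example. By privacy, the report on $(X,y)$ has density $q_o(X,y)\in[1/e,e]$ with respect to $\pi$. Put
$$g_o(X)=\frac{q_o(X,1)-q_o(X,-1)}{e-1/e}.$$
The report densities under the two tasks are at least $1/e$. They differ by $(e-1/e)\mathbb E_{\mathcal D_+}[yg_o(X)]$. Bounding KL by the $\chi^2$ divergence gives (5), because $e(e-1/e)^2<16$.

By the chain rule, the transcripts from $T$ clients have divergence at most $T\beta$. If $T\beta\le1/50$, Pinsker's inequality bounds their total variation distance by $0.1$. The errors of any fixed classifier on the two tasks sum to one. The protocol's two expected errors therefore sum to at least $0.9$. ∎

### C.2 Proof of Theorem 3(a)

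Let $r=\lfloor c_0\sqrt{sN/(B+N)}\rfloor$ and $A=120000\,r$, where $c_0$ is a small absolute constant. Taking $C$ large ensures that $r$ and $s$ exceed any required absolute constant. Taking $c_0$ small ensures $eA\le\sqrt s$.

**Labels that cancel low moments.** Let $\psi(z)$ be $z/40$ clipped to $[-1,1]$. Suppose that a polynomial $P$ of degree at most $r$ is within $1$ of $\psi$ on $[-A,A]$. Then $|P|\le2$ there. Bernstein's polynomial inequality gives, for $|z|\le40$,
$$|P'(z)|\le\frac{2r}{\sqrt{A^2-z^2}}\le\frac{3r}A.$$
The error of $P$ at one of the points $\pm40$ is thus at least $1-120r/A=0.999$.

By Hahn–Banach duality, there is a signed measure $\nu$ on $[-A,A]$ of total variation one that annihilates all polynomials of degree at most $r$ and has $\int\psi\,d\nu\ge0.999$. Draw $z\sim|\nu|$, and let $y$ be the sign of $\nu$ at $z$. Then
$$\mathbb E[yz^j]=0\quad(0\le j\le r),\qquad\Pr(yz<20)\le0.002.\tag{6}$$
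The last bound is Markov's inequality for $1-y\psi(z)$.

**The task.** Let $W\in\mathbb R^{s\times N}$ have independent $\mathcal N(0,1/N)$ entries. To sample from $\mathcal D_+$, draw $x$ uniformly and independently of $(z,y)$, and put $v=\operatorname{sign}(Wx)$. Then draw independent signs $x'_u$ with means $zv_u/\sqrt s$. The example is $(x,x',y)$.

Given $(x,z,y)$, the mean of $yf_W$ is $yz\,\mu(x)$, where
$$\mu(x)=\frac1s\sum_u|\tanh((Wx)_u)|.$$
For a standard Gaussian $Y$ we have $\mathbb E|\tanh Y|\ge\tanh(1/2)\Pr(|Y|\ge1/2)>0.28$. Since $s$ is large, Hoeffding's and Markov's inequalities and the norm bound show that, with probability at least $0.8$ over $W$,
$$\Pr_x(\mu(x)<1/4)\le0.001,\qquad\|W\|_F^2\le2s,\qquad\|W\|^2\le C_0.\tag{7}$$

When $yz\ge20$ and $\mu(x)\ge1/4$, the conditional mean is at least $5$. Hoeffding's inequality then gives $\Pr(yf_W<1)\le e^{-8}$. Hence (6) and (7) yield a task pair. The network has four steps: the input, multiplication by $W$, tanh, and a readout matrix of norm one. It is regular with absolute constants.

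**One input.** Fix a message, with $g_o$ and $\pi$ as in Lemma C.1. Fix $x$, and regard $v\in\{\pm1\}^s$ as a free parameter. Expanding $g_o(x,\cdot)$ in its Fourier series gives
$$\mathbb E[yg_o(x,x')\mid x,v]=\sum_{|I|>r}\widehat g_o(x,I)\,s^{-|I|/2}\,\mathbb E[yz^{|I|}]\prod_{u\in I}v_u.$$
The terms of low degree vanish by (6). Let $\Psi(x,v)\in[0,1]$ be the $\pi$-average of the square of this expression.

Take $p=1+s/(eA)^2\ge2$. For uniform $v$, hypercontractivity, Parseval's identity and Minkowski's inequality give $\|\Psi(x,\cdot)\|_{L^{p/2}}\le e^{-2r}$. Consequently,
$$\Pr_v\big(\Psi(x,v)>e^{-r}\big)\le e^{-rp/2}\le e^{-c_1s/r}\tag{8}$$
for an absolute constant $c_1>0$.

**Most inputs.** Call $x$ *exposed* if $\Psi(x,\operatorname{sign}(Wx))>e^{-r}$. Let $\omega(W)$ be the fraction of exposed inputs. Draw $M=\lceil N/r\rceil$ independent uniform inputs as the columns of a matrix $X$. Let $\mathcal E$ be the event that all of them are exposed and $\|X\|^2\le C_0N$.

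For any $W$ with $\omega(W)>e^{-r}$,
$$\Pr_X(\mathcal E)\ge e^{-rM}-e^{-3N}\ge e^{-2N}/2.$$
Conversely, fix $X$ with $\|X\|^2\le C_0N$. The columns of $WX$ are standard Gaussian vectors with joint covariance $(X^\top X/N)\otimes I_s\preceq C_0I$. The Gaussian Hölder inequality and (8) give
$$\Pr_W(\mathcal E)\le\exp\big(-c_1sN/(C_0r^2)\big).$$
By Fubini's theorem,
$$\Pr_W\big(\omega(W)>e^{-r}\big)\le2\exp\Big(2N-\frac{c_1sN}{C_0r^2}\Big)\le\frac{2^{-B}}{10}.$$
The last step holds for small $c_0$, because $sN/r^2\ge(B+N)/c_0^2$.

**All messages.** By a union bound, some $W$ satisfies (7) and has $\omega(W)\le e^{-r}$ for all $2^B$ messages. For this $W$, (5) and Jensen's inequality give
$$\mathrm{KL}\le16\,\mathbb E_x\Psi(x,\operatorname{sign}(Wx))\le32e^{-r}$$
for every message. Lemma C.1 shows that success requires $e^r/1600$ clients. This is the stated bound after adjusting $c$ and $C$. ∎

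### C.3 Proof of Theorem 3(b)

Let $h_1,\dots,h_N\in\{\pm1\}^N$ be the columns of a Hadamard matrix, and let $\mathbf e_u$ be the standard basis vectors. For $\sigma\in\{\pm1\}^{s\times N}$, define
$$W_\sigma=\frac1N\sum_{u,j}\sigma_{uj}\,\mathbf e_uh_j^\top.\tag{9}$$
Then $\mathbf e_u^\top W_\sigma h_j=\sigma_{uj}$, $\|W_\sigma\|_F^2=s$ and $\|W_\sigma\|=\|\sigma\|/\sqrt N$.

An input is a uniform set $I$ of $n$ tokens $(u,j)$. The network computes
$$f_W(I)=\cos\Big(\frac\pi2\Big(n-\sum_{(u,j)\in I}\mathbf e_u^\top Wh_j\Big)\Big).$$
At $W_\sigma$ this equals $\prod_{e\in I}\sigma_e$, which we take as the label. Three steps per token, a sum and a cosine give $m=3n+2$. If $\|\sigma\|^2\le C_0N$, every interlayer Jacobian has bounded norm. Thus $\kappa=O(n)$ and $\Lambda=O(1)$.

Fix a message. The correlation $\mathbb E[yg_o(I)]$ is a homogeneous polynomial of degree $n$ in $\sigma$. Its squared coefficients sum to at most $\binom{sN}n^{-1}\le(n/(sN))^n$. Take $p=1+2(B+1)/n$ and draw $\sigma$ uniformly. Hypercontractivity, Minkowski's inequality and (5) give
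$$\|\mathrm{KL}\|_{L^{p/2}}\le16\Big(\frac{2(B+1)}{sN}\Big)^n.$$
By Markov's inequality, KL exceeds $2^n$ times this bound with probability at most $2^{-np/2}<2^{-B-1}$. Hence some $\sigma$ with $\|\sigma\|^2\le C_0N$ has
$$\mathrm{KL}\le16\Big(\frac{4(B+1)}{sN}\Big)^n$$
for every message. Apply Lemma C.1. ∎

### C.4 Proof of Proposition 4

Put $t=\sqrt\varepsilon$ and $s=\min\{N,\lfloor\delta^2/\varepsilon\rfloor\}$. Use the weights $tW_\sigma$ from (9) with $\|\sigma\|^2\le C_0N$. An example specifies $(u,j)$ and one of two functions $\phi$, with $\phi'=\sin$ or $\phi'=1-\cos$. Its loss is $\phi(\mathbf e_u^\top Wh_j)$. These networks are regular with absolute constants.

Write $y_{uj}=\mathbf e_u^\top Zh_j$. The gradient at $Z$ is $\phi'(y_{uj})\mathbf e_uh_j^\top$, and $\|\mathbf e_uh_j^\top\|_F=\sqrt N$. For each $\sigma$, the bias assumption gives
$$|\mathbb E\sin y_{uj}-\sigma_{uj}\sin t|\le\varepsilon,\qquad\mathbb E(1-\cos y_{uj})\le3\varepsilon/2.$$
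Set $\Theta_{uj}=\sin y_{uj}/\sin t$. We have $\sin t\ge0.96t$. Since $y_{uj}$ is real, we also have $\sin^2y_{uj}\le2(1-\cos y_{uj})$. Therefore
$$\mathbb E\langle\Theta,\sigma\rangle\ge sN/2,\qquad\mathbb E\|\Theta\|_F^2\le4sN.$$

The matrix $\Theta$ ranges over a fixed set of at most $2^B$ values. For uniform signs $\sigma$ and a fixed unit vector $w$, we have $\mathbb E\exp(\langle w,\sigma\rangle^2/4)\le\sqrt2$. Jensen's inequality then gives
$$\mathbb E_\sigma\max_{\Theta\ne0}\frac{\langle\Theta,\sigma\rangle^2}{\|\Theta\|_F^2}\le4\ln(2^B\sqrt2)\le3(B+1).$$
Conditioning on $\|\sigma\|^2\le C_0N$ at most doubles this bound. Cauchy–Schwarz yields $(sN/2)^2\le4sN\cdot6(B+1)$, so $B+1\ge sN/96$. ∎
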